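# MINIMAX ESTIMATION OF A MEAN VECTOR ON A COMPACT SET WHEN THE LOSS MATRIX IS UNKNOWN

Claude

*Autonomous unpublished manuscript*

## Abstract

For distributions on a compact subset of $R^k$ and a given Mahalanobis loss, Dykstra's minimax estimator of the mean improves on the maximum risk of $\bar X$ by the equivalent of $2\sqrt n+1$ observations. We ask how much of this gain a single estimator can secure for all Mahalanobis losses together. All of it can be kept if and only if the convex hull of the set is centrally symmetric. If the hull is a polytope without central symmetry, the gain stays bounded as $n$ grows. If the hull has a $C^{1,\alpha}$ boundary, $0<\alpha\le1$, a nonlinear estimator gains at least a multiple of $n^{2\alpha/(1+3\alpha)}$ observations for large $n$, and planar examples show that this exponent cannot be raised. The gain that can be guaranteed on every compact set in every dimension is found in closed form for each $n$. It is less than one observation.

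## Keywords and phrases

Minimax decision rule; Mahalanobis loss; incompletely specified loss; Dirichlet prior; van Trees inequality; central symmetry.

## 1. INTRODUCTION

DYKSTRA (1990), extending work of BÜHLMANN (1976), showed that a linear estimator of a mean vector is minimax among all estimators when nature may choose any distribution on a compact set.

In finite dimensions his result runs as follows. Let $X_1,\dots,X_n$ be i.i.d. from a distribution $P$ on a compact set $\mathscr X\subset R^k$, with mean $\mu_P$. Let the loss be $\|d-\mu\|_D^2=(d-\mu)'D(d-\mu)$, where $D$ is positive definite. If $c_D$ and $r_D$ are the center and radius of the smallest $\|\cdot\|_D$-ball containing $\mathscr X$, then

$$\frac{n\bar X+\sqrt n\,c_D}{n+\sqrt n}\tag{1.1}$$

is minimax, with maximum risk $r_D^2/(n+2\sqrt n+1)$. The maximum risk of $\bar X$ is $r_D^2/n$. Earlier special cases are due to HODGES and LEHMANN (1950) for an interval, TRYBUŁA (1958) and WILCZYŃSKI (1985) for the multinomial, and PHADIA (1973) for a distribution function.

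For a given $D$ this risk cannot be lowered. However, (1.1) depends on $D$, while one table of estimates often has to serve users who weigh its errors differently. In his Example 2, DYKSTRA points out that his estimator of a distribution function does not involve the weights in the loss. It is natural to ask how far the general theorem can be strengthened in this direction.

We measure the answer in observations, in the spirit of HODGES and LEHMANN (1970). Define the *gain* $g(d)$ of an estimator $d$ by

$$\sup_{D}\ \sup_P\ \frac{E_P\|d-\mu_P\|_D^2}{r_D^2}=\frac1{n+g(d)},\tag{1.2}$$

where $D$ runs over all positive definite matrices. Let $g_n$ be the supremum of $g(d)$ over all measurable estimators, so that $0\le g_n\le2\sqrt n+1$. Writing $K$ for the convex hull of $\mathscr X$, we prove the following.

(a) If $K$ is centrally symmetric, then $g_n=2\sqrt n+1$. Otherwise $g_n\le\theta(2\sqrt n+1)$ for all $n$, with some $\theta<1$ depending on the set.

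(b) If $K$ is a polytope and is not centrally symmetric, then $g_n$ is bounded.

(c) If $K$ is of class $C^{1,\alpha}$, $0<\alpha\le1$, then $g_n$ is at least of order $n^{2\alpha/(1+3\alpha)}$. For each $\alpha$ there is a planar set for which this is the exact order.

(d) For each $n$, the infimum of $g_n$ over all compact sets in all dimensions is

$$g_n^*=\frac{\sqrt{n(n+8)^3}-n^2-12n+8}{32}<1.\tag{1.3}$$

Thus every growth exponent in $[0,\frac12]$ occurs, although for a known loss the shape of $\mathscr X$ has no effect on the gain.

Incompletely specified quadratic losses were studied by BROWN (1975) and SHINOZAKI (1980). Their question is whether the usual estimator of a location vector can be dominated under a whole class of losses. In the normal model that estimator is already minimax for every quadratic loss, so the present difficulty does not arise. Our lower bounds on risk for large $n$ use the van Trees inequality with a parameter-dependent loss matrix, as in GILL and LEVIT (1995). A related use of the divergence theorem for the multinomial appears in OLKIN and SOBEL (1979). Second-order minimax theory was developed by LEVIT (1980), and SUDIJONO et al. (2026) recently found a second-order advantage of nonlinear over affine estimators in randomized experiments. We know of no earlier treatment of (1.2).

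## 2. RESULTS

We assume that $\mathscr X$ has at least two points and work in its affine hull, so that $K$ has an interior. Our lower bounds on risk allow estimators with any values in that space. The estimators we construct take values in $K$, as DYKSTRA requires. We write $\Sigma_P$ for the covariance matrix of $P$, and $|\cdot|$ for the Euclidean norm of a vector or matrix. The letter $C$ denotes positive constants that do not depend on $n$.

DYKSTRA's Lemmas 2.1–2.3 show that $r_D^2=\max_P\operatorname{tr}D\Sigma_P$. They also show that a maximizing distribution has mean $c_D$ and is carried by the *contact points*, those $x\in\mathscr X$ with $\|x-c_D\|_D=r_D$. For every $P$,

$$r_D^2-\operatorname{tr}D\Sigma_P=E_P\left[r_D^2-\|X-c_D\|_D^2\right]+\|\mu_P-c_D\|_D^2.\tag{2.1}$$

The formula $\max_P\operatorname{tr}D\Sigma_P$ extends $r_D^2$ continuously to semidefinite matrices. For $D=uu'$, the radius $r_D$ is half the range of $u'x$ over $K$. By continuity, an estimator with $g(d)\ge0$ satisfies

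$$E_P\|d-\mu_P\|_D^2\le \frac{r_D^2}{n+g(d)}\tag{2.2}$$

for all $P$ and all positive semidefinite $D$. Only such estimators need be considered.

Call a positive definite $D$ *diametral* if $2r_D$ equals the $\|\cdot\|_D$-diameter of $K$. Those which are not diametral form an open cone. The first lemma shows that this cone is nonempty whenever $K$ lacks central symmetry.

**Lemma 2.1.** If every positive definite $D$ is diametral, then $K$ is centrally symmetric.

*Proof.* Let $L=(K-K)/2$, and let $\mathscr E$ be the compact convex set of positive semidefinite $D$ with $z'Dz\le1$ on $L$. By hypothesis, $r_D\le1$ for positive definite $D\in\mathscr E$.

Suppose that $A,B\in\mathscr E$ are positive definite, and that $z=(x-y)/2$, with $x,y\in K$, satisfies $z'Az=1$. The parallelogram law forces $c_A=(x+y)/2$. Hence $c_A\pm z\in K$, so $\|c_A-c_B\pm z\|_B\le1$, and therefore

$$2\,|z'B(c_A-c_B)|\le1-z'Bz.\tag{2.3}$$

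Fix $F\in\mathscr E$. For $0\le t<1$, let $D_t$ be the unique maximizer of $\log\det(D-tF)$ among those $D\in\mathscr E$ for which $D-tF$ is positive definite. Put

$$M_t=D_t-tF,\qquad N_t=M_t^{-1},\qquad c_t=c_{D_t}.$$

Note that $D_0$ and $c_0$ do not depend on $F$. Comparison with $tF+(1-t)D_0$ gives $\det M_t\ge(1-t)^k\det D_0$. So on any interval $[0,t_1]$ with $t_1<1$, the eigenvalues of $M_t$, $N_t$ and $D_t$ are bounded away from $0$ and $\infty$.

As in JOHN (1948), optimality gives a finite representation

$$N_t=\sum_i\lambda_iz_iz_i',\qquad \lambda_i\ge0,\quad z_i\in L,\quad z_i'D_tz_i=1.$$

Indeed, the convex cone generated by such matrices $zz'$ is closed. If it did not contain $N_t$, separation would give a symmetric $H$ with $\operatorname{tr}N_tH>0$ and $z'Hz\le0$ for all these $z$. Subtracting a small multiple of $D_t$ from $H$ makes the latter inequalities strict. A small step from $D_t$ in the direction $H$ would then stay in $\mathscr E$ and raise the determinant.

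For $s,t\in[0,t_1]$, (2.3) now yields

$$\operatorname{tr}N_t(D_t-D_s)=\sum_i\lambda_i(1-z_i'D_sz_i)\ge2\sum_i\lambda_i|z_i'D_s(c_t-c_s)|\ge C^{-1}|N_tD_s(c_t-c_s)|.$$

Add the same inequality with $s$ and $t$ exchanged, and put $Q=N_t-N_s$. Since $M_t-M_s=-M_tQM_s$,

$$\begin{aligned}C^{-1}|c_t-c_s|\le\operatorname{tr}Q(D_t-D_s)&=-\operatorname{tr}QM_tQM_s+(t-s)\operatorname{tr}QF\\&\le-C^{-1}|Q|^2+|t-s|\,|Q|\,|F|\ \le\ C(t-s)^2.\end{aligned}$$

Hence $c_t=c_0$ for all $t<1$. For $x\in K$ it follows that $t\|x-c_0\|_F^2\le\|x-c_0\|_{D_t}^2\le1$.

Let $t\to1$ and take $F=uu'/\max_L(u'z)^2$ with $u\ne0$. We find that $|u'(x-c_0)|$ never exceeds half the range of $u'x$ over $K$. So $u'c_0$ is the midpoint of that range for every $u$, and $K$ is symmetric about $c_0$. □

Next we let nature choose the loss together with the distribution. Take affinely independent points $x_0,\dots,x_m\in\mathscr X$, and let $S$ be the simplex they span. Each $\mu\in S$ is the mean of exactly one distribution on these points. Denote its probabilities by $p_i=p_i(\mu)$ and its covariance matrix by $\Sigma_\mu$. Let $\partial_i$ denote differentiation at $\mu$ along the vector $x_i-\mu$.

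**Lemma 2.2.** Let $\pi$ be a $C^1$ prior density on $S$ that vanishes on the boundary. Let $D=D(\mu)$ be positive definite and $C^1$ near the support of $\pi$. Put $\tau=\operatorname{tr}D\Sigma_\mu$ and

$$w=\sum_i\left[(1+p_i\,\partial_i\log\pi)I+p_iD^{-1}\partial_iD\right](x_i-\mu).$$

Then, with expectations taken under $\pi$,

$$n+g_n\le\frac{Er_D^2}{E\tau}\left(n+\frac{E\|w\|_D^2}{E\tau}\right).$$

*Proof.* We have $\partial_ip_j=\delta_{ij}-p_j$ and $\sum p_i(x_i-\mu)=0$. It follows that, for a fixed vector $e$, the field $\Sigma_\mu e$ has divergence $\sum_ie'(x_i-\mu)$ on $S$. So for every $C^1$ vector function $G$ vanishing on the boundary,

$$\int_S\sum_i(x_i-\mu)'(G+p_i\,\partial_iG)\,d\mu=0.$$

The likelihood $\ell(\mu)$ of a fixed sample satisfies $\sum_ip_i(x_i-\mu)\,\partial_i\log\ell=n(\bar X-\mu)$. Taking $G=\pi\ell D(d-\mu)$ and summing over samples gives

$$E\tau=E\,(d-\mu)'D\left[n(\bar X-\mu)+w\right].$$

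Since $E(\bar X\mid\mu)=\mu$, the Cauchy–Schwarz inequality gives

$$(E\tau)^2\le E\|d-\mu\|_D^2\,\left(nE\tau+E\|w\|_D^2\right).$$

Now apply (2.2) at each $\mu$ with the matrix $D(\mu)$. □

We can now prove (a). If $K$ is centrally symmetric, every $c_D$ is its center, and (1.1) serves all losses. Suppose then that it is not.

The function $\phi(D)=\max_P\operatorname{tr}D\Sigma_P$ is Lipschitz on the symmetric matrices. By Lemma 2.1 there is a nondiametral $D_1$. For large $B$, a maximizer $D_0$ of $\phi(D)-B|D-D_1|^2$ is close to $D_1$, hence positive definite and nondiametral. It satisfies

$$\phi(D_0+H)\le\phi(D_0)+\Lambda(H)+B|H|^2\quad\text{for all symmetric }H,\tag{2.4}$$

with $\Lambda$ linear. Translate and rescale $\mathscr X$ so that $c_{D_0}=0$ and $r_{D_0}=1$, adjusting $\Lambda$ and $B$ accordingly.

By Carathéodory's theorem, $0$ lies in the relative interior of a simplex $S$ whose vertices $x_0,\dots,x_m$ are contact points. Here $m\ge2$, because $D_0$ is not diametral. Since $\phi(D_0+H)\ge1+\operatorname{tr}H\Sigma_0$ for all $H$, we must have $\Lambda(H)=\operatorname{tr}H\Sigma_0$.

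For $\mu\in S$ write

$$\Sigma_\mu=\Sigma_0+T(\mu)-\mu\mu',\qquad T(\mu)=\sum_ip_i(\mu)x_ix_i'-\Sigma_0.$$

The map $T$ is linear and $\operatorname{tr}D_0T(\mu)=0$. It is not identically zero, since three distinct points cannot share the same $x_ix_i'$. Put $D(\mu)=D_0+\lambda T(\mu)$, where $0<\lambda\le1/(2B)$ is small enough for $D(\mu)$ to be positive definite on $S$. Then (2.4) gives

$$r_{D(\mu)}^2-\tau(\mu)\le\|\mu\|_{D_0}^2-\tfrac12\lambda|T(\mu)|^2+C|\mu|^3.\tag{2.5}$$

Let $\pi$ be the Dirichlet prior with parameters $ap_i(0)$, where $a$ is large. Then $E\mu\mu'=\Sigma_0/(a+1)$ and $E|\mu|^3=O(a^{-3/2})$. The right side of (2.5) therefore has expectation

$$\frac1{a+1}\Big(1-\frac\lambda2\sum_ip_i(0)|T(x_i)|^2\Big)+O(a^{-3/2}).$$

For large $a$ this is at most $\kappa^2/a$, with some fixed $0<\kappa<1$. Also $E\tau\to1$ and $w=-a\mu+O(1)$, so $E\|w\|_D^2=(1+o(1))a$. Lemma 2.2 with $a=\kappa\sqrt n$ gives

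$$g_n\le(2\kappa+o(1))\sqrt n.$$

It remains to exclude $g_n=2\sqrt n+1$ for any single $n$. Suppose that $g(d_j)\to2\sqrt n+1$. Under the Dirichlet prior with $a=\sqrt n$ and the loss matrix $D_0$, the Bayes rule is $d^*=n\bar X/(n+\sqrt n)$, with Bayes risk $(1+\sqrt n)^{-2}$. The Bayes risk of $d_j$ exceeds this by $E\|d_j-d^*\|_{D_0}^2$, which must tend to zero. Hence

$$d_j(x_0,\dots,x_0)-x_0\to-\frac{x_0}{1+\sqrt n}.$$

Apply (2.2) with $P$ degenerate at $x_0$ and $D=uu'$, where $u=D_0x_0$. In the limit, $r_{uu'}\ge u'x_0=1$. But $u'(x-y)\le\|x-y\|_{D_0}<2$ for all $x,y\in K$, so $r_{uu'}<1$. This contradiction completes the proof of our first result.

**Theorem 2.1.** If $K$ is centrally symmetric, then $g_n=2\sqrt n+1$ for all $n$. Otherwise there is a $\theta<1$, depending on $\mathscr X$, such that $g_n\le\theta(2\sqrt n+1)$ for all $n$. In particular, for any given $n$, one estimator is minimax for all Mahalanobis losses if and only if $K$ is centrally symmetric.

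When $K$ has corners, nature can do better by arranging that each $\mu$ in a small region is the center for its own loss.

**Lemma 2.3.** Let $m\ge2$, let $c$ be in the relative interior of $S$, and let $D_0$ be positive definite with $\|x_i-c\|_{D_0}=1$ for all $i$. For $\mu\in S$ near $c$ there is a smooth positive definite $D(\mu)$ with $D(c)=D_0$ and $\|x_i-\mu\|_{D(\mu)}=1$ for all $i$. Moreover, for all small $\eta>0$,

$$n+g_n\le(n+C\eta^{-2})\max_{\mu\in S,\ |\mu-c|\le\eta}r_{D(\mu)}^2,$$

where $C$ does not depend on $\eta$.

*Proof.* Put $y_i=x_i-\mu$. The vectors $y_1,\dots,y_m$ are linearly independent, and $y_0$ is a combination of them with no zero coefficient. As $m\ge2$, the expansion of $y_0y_0'$ contains a cross term, so the $m+1$ matrices $y_iy_i'$ are linearly independent. Their Gram matrix, with entries $(y_i'y_j)^2$, is thus invertible. The equations $y_i'Dy_i=1$ therefore have a smooth solution $D=D_0+\sum_j\lambda_j(\mu)y_jy_j'$ with $\lambda_j(c)=0$.

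For this choice $\tau=1$. Apply Lemma 2.2 with $\pi(\mu)=\eta^{-m}\omega((\mu-c)/\eta)^2$, where $\omega$ is smooth, is supported in the unit ball, and has $\int\omega^2=1$. Then $E\|w\|_D^2\le C\eta^{-2}$. □

Suppose that $K$ is a polytope without central symmetry. Contact points are then vertices of $K$. Among the nondiametral matrices, which exist by Lemma 2.1, choose one with the fewest contact points, and call its contact set $V$. The smallest enclosing ball is unique, so $c_D$ is continuous in $D$. The contact sets of nearby matrices are therefore contained in $V$, and by minimality they equal $V$. So $V$ is the contact set throughout an open cone $U$ of nondiametral matrices.

We claim that $V$ is affinely independent. Let $x_0,\dots,x_m$ be a maximal affinely independent subset, and let $x=\sum a_ix_i\in V$ with $\sum a_i=1$. For $D\in U$ the form $z'Dz$ agrees on $V$ with an affine function, so $x'Dx=\sum a_ix_i'Dx_i$. As $U$ is open, this holds for every symmetric $D$. Hence $q(x)=\sum a_iq(x_i)$ for every polynomial $q$ of degree at most two. Taking $q=p_i^2$ gives $a_i^2=a_i$, so $x$ is one of the $x_i$.

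Thus $V$ spans a simplex $S$, with $m\ge2$ as before. For $D\in U$, the center $c_D$ lies in $S$ and is the unique point of its affine hull equidistant from the vertices. The barycentric coordinates of this equidistant point are rational functions of $D$. They equal $1/(m+1)$ for a matrix that makes $S$ regular, so none of them vanishes identically. We may therefore choose $D_0\in U$ with $r_{D_0}=1$ and with $c_{D_0}$ in the relative interior of $S$.

For $\mu$ near $c_{D_0}$, the matrix $D(\mu)$ of Lemma 2.3 lies in $U$. Hence $c_{D(\mu)}=\mu$ and $r_{D(\mu)}=1$. Using the lemma with a fixed $\eta$, we obtain (b).

**Theorem 2.2.** If $K$ is a polytope and is not centrally symmetric, then $\sup_ng_n<\infty$.

On a smooth body the situation is different, because the normal at a contact point carries information about the loss. Say that $K$ is *of class* $C^{1,\alpha}$, $0<\alpha\le1$, if $K=\{f\le0\}$ for a convex function $f$ on $R^k$ that takes a negative value and whose gradient is locally Hölder continuous of order $\alpha$.

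For such a $K$, put $\beta=\alpha/(1+\alpha)$ and $\nu=\nabla f/|\nabla f|$, with $\nu=0$ where $\nabla f=0$. Let $\rho$ be the radius of a Euclidean ball inside $K$. Fix a smooth function $\chi$ on $R$ with $\chi(t)=1/t$ for $t\ge\rho$, and define

$$\xi(x,\mu)=\chi\big(\nu(x)'(x-\mu)\big)\,\nu(x).$$

This function does not involve $D$. Nevertheless it recovers $D(x-c_D)$ in the situations that matter.

**Lemma 2.4.** Let $K$ be of class $C^{1,\alpha}$, let $D$ be positive definite with $r_D=1$, and let $x,\mu\in K$. Put $y=D(x-c_D)$ and $\epsilon=1-\|x-c_D\|_D^2$. Then

$$|\xi(x,\mu)-y|+\Big|\frac{\partial\xi}{\partial\mu}(x,\mu)-yy'\Big|\le C\left(\epsilon^\beta+\|\mu-c_D\|_D\right),$$

where $C$ does not depend on $D$, $x$ or $\mu$.

*Proof.* The eigenvalues of $D$ are at most $\rho^{-2}$, so $|y|\le1/\rho$. The left side is thus bounded, and we may assume that $\epsilon$ is small. Since $y'(x-c_D)=1-\epsilon$, the length $|y|$ is then bounded below.

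Put $u=y/|y|$. For $z\in K$ we have $y'(z-c_D)\le1$, and so

$$u'(z-x)\le C\epsilon.\tag{2.6}$$

In particular $x$ is within $C\epsilon$ of the boundary of $K$, where $\nabla f$ does not vanish. Hence $|\nabla f(x)|\ge C^{-1}$.

Suppose that $\delta=|u-\nu(x)|>0$, and let $v=(u-\nu(x))/\delta$. Then $u'v=\delta/2$ and $\nu(x)'v=-\delta/2$. For $0\le t\le1$,

$$f(x+tv)\le-C^{-1}t\delta+Ct^{1+\alpha}.$$

So $x+tv\in K$ when $t$ is a small fixed multiple of $\delta^{1/\alpha}$. By (2.6), $\delta^{1+1/\alpha}\le C\epsilon$, that is, $|u-\nu(x)|\le C\epsilon^\beta$. Consequently

$$\nu(x)'(x-\mu)=\frac{1-\epsilon-y'(\mu-c_D)}{|y|}+O(\epsilon^\beta)=\frac1{|y|}+O\left(\epsilon^\beta+\|\mu-c_D\|_D\right).$$

At $1/|y|$, the function $\chi$ has value $|y|$ and derivative $\dot\chi=-|y|^2$. Since $\partial\xi/\partial\mu=-\dot\chi\,\nu\nu'$, both estimates follow. □

Let $P_n$ be the empirical distribution, and for $h>0$ consider the estimator

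$$d=\bar X-h\,b(P_n),\qquad b(P)=\Sigma_P\bar\xi_P,\qquad \bar\xi_P=E_P\,\xi(X,\mu_P).\tag{2.7}$$

It is an average of the observations with weights $[1-h(X_i-\bar X)'\bar\xi_{P_n}]/n$, so it lies in $K$ when $h$ is small.

To bound its risk, fix $P$ and a positive definite $D$ with $r_D=1$. All constants below are uniform in $P$ and $D$, and we drop the subscript $P$. Put

$$Y=X-\mu,\qquad M=E\,\frac{\partial\xi}{\partial\mu}(X,\mu),\qquad\Delta=1-\operatorname{tr}D\Sigma\in[0,1].$$

Since $\beta\le\frac12$, Lemma 2.4, (2.1) and Jensen's inequality give

$$E|\xi(X,\mu)-DY|+|\bar\xi|+|M-D\Sigma D|\le C\Delta^\beta.\tag{2.8}$$

The function $\xi$ and its first two derivatives in $\mu$ are bounded on $K\times K$. Taylor expansion therefore gives

$$b(P_n)=b(P)+\frac1n\sum_i\psi(X_i)+R,\qquad\psi(X)=(YY'-\Sigma)\bar\xi+\Sigma\left(\xi(X,\mu)-\bar\xi+MY\right).$$

Here $E\psi(X)=0$. The remainder is bounded by a constant times a sum of squares of averages of bounded, centered i.i.d. variables, so $E|R|^2\le Cn^{-2}$. By (2.8), $|b(P)|\le C\Delta^\beta$ and

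$$E\,Y'D\psi(X)=\operatorname{tr}\left[(D\Sigma)^2+(D\Sigma)^3\right]+O(\Delta^\beta)\ge\frac1k-C\Delta^\beta.$$

The last step holds because $D\Sigma$ has nonnegative eigenvalues with sum $1-\Delta$. Expanding the squared error, we get

$$nE\|d-\mu\|_D^2\le1-\Delta-\frac{2h}k+C\left(nh^2\Delta^{2\beta}+h\Delta^\beta+hn^{-1/2}+h^2\right).$$

Take $h=\lambda\zeta$ with $\zeta=n^{-1/(1+2\beta)}$. Then

$$nh^2\Delta^{2\beta}=\lambda^2\zeta^{1-2\beta}\Delta^{2\beta}\le\lambda^2(\zeta+\Delta),\qquad h\Delta^\beta\le\lambda\zeta^\beta(\zeta+\Delta).$$

Hence, for a small fixed $\lambda>0$ and all large $n$,

$$nE\|d-\mu\|_D^2\le1-\Delta-\frac{2\lambda\zeta}k+(C\lambda^2+o(1))(\zeta+\Delta)\le1-\frac{\lambda\zeta}k.$$

It follows that $g(d)\ge\lambda n\zeta/k=(\lambda/k)\,n^{2\alpha/(1+3\alpha)}$.

We next construct a set on which no estimator achieves a larger order. Let $u_0,u_1,u_2$ be unit vectors in the plane at angles of $120^\circ$, and let $v_i$ be a unit vector orthogonal to $u_i$. Take $\mathscr X=K=\{f\le0\}$, where

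$$f(x)=\sum_{i=0}^2\left(u_i'x+|v_i'x|^{1+\alpha}-\tfrac12\right)_+^2-\tfrac14.\tag{2.9}$$

This $f$ is convex with the required smoothness, $f(0)<0$, and $f(u_i)=0$.

Given $x\in K$, choose $i$ so that $s=u_i'x\ge|x|/2$, and put $t=|v_i'x|$. Then $t^{1+\alpha}\le1-s\le1$, so also $t^2\le1-s$. Therefore

$$1-|x|^2\ge\max\{s(1-s),\,1-4s^2\}\ge(1-s)/4.$$

Moreover $|x-u_i|\le(1-s)+t\le2(1-s)^{1/(1+\alpha)}$. Combining these,

$$|x|^2\le1-|x-u_i|^{1+\alpha}/16.\tag{2.10}$$

So $K$ is compact and meets the unit circle only at the three points $u_i$. It is invariant under rotation through $120^\circ$ and does not contain $-u_0$, so it is not centrally symmetric.

Apply Lemma 2.3 with $x_i=u_i$, $c=0$ and $D_0=I$. The function $\|x-\mu\|_{D(\mu)}^2-|x|^2$ vanishes at each $u_i$, and its gradient in $x$ is $O(|\mu|)$ on the unit disc. By (2.10),

$$r_{D(\mu)}^2\le\max_{x\in K}\|x-\mu\|_{D(\mu)}^2\le1+\sup_{\delta\ge0}\left(C|\mu|\delta-\frac{\delta^{1+\alpha}}{16}\right)\le1+C|\mu|^{1+1/\alpha}.$$

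Thus $n+g_n\le(n+C\eta^{-2})(1+C\eta^{1+1/\alpha})$. The choice $\eta=n^{-\alpha/(1+3\alpha)}$ gives $g_n\le Cn^{2\alpha/(1+3\alpha)}$, and (c) is established.

**Theorem 2.3.** Let $0<\alpha\le1$. If $K$ is of class $C^{1,\alpha}$, then for all large $n$ the estimator (2.7), with $h$ chosen as above, takes values in $K$ and has gain at least $C^{-1}n^{2\alpha/(1+3\alpha)}$. For the planar set of this class defined by (2.9), $g_n\le Cn^{2\alpha/(1+3\alpha)}$. The constants depend on the set and on $\alpha$.

Finally we find the worst case over all sets for a fixed $n$. Let $s$ be the positive root of $2ns^2+ns=1$, and put

$$\gamma_n=\frac1{1+s}=\frac4{3+\sqrt{1+8/n}},\qquad p^*=\frac1{1+ns},\qquad \Phi(\gamma,p)=\frac{4\gamma^2p(1-p)}n+4(1-\gamma)^2p^2.$$

The convex quadratic $\Phi(\cdot,p^*)$ is smallest at $\gamma_n$. The concave quadratic $\Phi(\gamma_n,p)=4\gamma_n^2[p-(1-ns^2)p^2]/n$ is largest at $p^*$. Substitution gives the saddle value

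$$\Phi(\gamma_n,p^*)=\frac1{n^2s(1+s)^3}=\frac1{n+g_n^*},$$

with $g_n^*$ as in (1.3).

Take any $z\in K$ and let $d=\gamma_n\bar X+(1-\gamma_n)z$. Suppose $r_D=1$ and put $t=\|\mu_P-c_D\|_D$. Then $\|\mu_P-z\|_D\le1+t$, and (2.1) gives $\operatorname{tr}D\Sigma_P\le1-t^2$. The risk of $d$ is thus at most

$$\frac{\gamma_n^2(1-t^2)}n+(1-\gamma_n)^2(1+t)^2=\Phi\Big(\gamma_n,\frac{1+t}2\Big)\le\frac1{n+g_n^*}.$$

For the opposite bound, let $\mathscr X$ consist of the $k$ coordinate unit vectors, so that the coordinates $d_j$ of an estimator sum to one. Put $l=\lfloor\sqrt k\rfloor$ and $l_1=\lfloor p^*l\rfloor$, with $k$ large. Nature picks sets $A\subset B\subset\{1,\dots,k\}$ of sizes $l_1$ and $l$ uniformly at random. It takes $P$ uniform on the cells in $B$, and $D=uu'$ with $u$ the indicator vector of $A$. Then $r_D=\frac12$, and (2.2) gives

$$\frac1{n+g(d)}\ge4E\Big(\sum_{j\in A}d_j-\frac{l_1}l\Big)^2.\tag{2.11}$$

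As $k\to\infty$, the sample occupies $n$ distinct cells with probability tending to one. Given such a sample, the law of $A$ is invariant under permutations of the occupied cells and under permutations of the empty cells. By convexity, averaging $d$ over these permutations does not increase the conditional expectation in (2.11). The averaged vector equals $\gamma/n$ on occupied cells and $(1-\gamma)/(k-n)$ on empty ones, for some real $\gamma$. The conditional value of the right side of (2.11) is therefore at least

$$\min_\gamma\,4E\Big(\frac{\gamma Z}n+\frac{(1-\gamma)(l_1-Z)}{k-n}-\frac{l_1}l\Big)^2,$$

where $Z$, the number of occupied cells in $A$, is hypergeometric.

The law of $Z$ tends to the binomial $(n,p^*)$ law, and $l_1/k\to0$. So the coefficients of this quadratic in $\gamma$ tend to those of $\Phi(\gamma,p^*)$, whose leading coefficient is positive. Its minimum thus tends to $1/(n+g_n^*)$, and we arrive at (d).

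**Theorem 2.4.** For every $n$, every compact $\mathscr X\subset R^k$ with at least two points, and every $z\in K$, the estimator $\gamma_n\bar X+(1-\gamma_n)z$ has gain at least $g_n^*$. For the multinomial with $k$ cells and $n$ fixed, $g_n\to g_n^*$ as $k\to\infty$. Hence no larger gain can be guaranteed on all such sets by any estimators, linear or not.

## 3. EXAMPLES

(1) Consider the multinomial with many cells. With one observation, $g_1^*=11/16$, against a gain of $3$ when the loss is known. The best achievable ratio of maximum risk to minimax risk, uniformly in $D$, thus tends to $64/27$ as the number of cells grows. For large $n$ we have $g_n^*=1-1/n+O(n^{-2})$.

The gain remains bounded even if only the weighted losses $\sum w_i(d_i-p_i)^2$ of DYKSTRA's Example 1 are allowed. Let $k\ge3$, and let $p$ be carried by the first three cells and lie near $(\frac13,\frac13,\frac13)$. Take $w_i=1/(1-2p_i)$ for $i\le3$, and let the other weights tend to zero. The first three unit vectors are then at squared distance $1+\sum w_ip_i^2$ from $p$, and the rest are closer. Hence $r_D^2=\tau$. Apply the proof of Lemma 2.2 to the first three coordinates, with a fixed prior of the kind used in Lemma 2.3. It bounds the gain by a constant that depends on neither $n$ nor $k$.

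(2) Suppose a univariate distribution function is to be estimated on $k\ge3$ given support points. The indicator functions of the observations are the vertices of a simplex. The losses $\int(\hat F-F)^2dW$ of DYKSTRA's Example 2 are special, in that the two extreme support points give a diameter of the smallest enclosing ball for every $W$. This explains why his estimator is free of $W$. If all quadratic forms in the errors are allowed, Theorem 2.2 applies and the gain is bounded.

(3) Let $X$ record the payments on $k\ge2$ lines of business, each with limit $1$. The set $[0,1]^k$ is centrally symmetric, so one estimator gains $2\sqrt n+1$ for every loss. Now impose an aggregate limit $\sum x_i\le\sigma$, where $0<\sigma<k$. A center of symmetry would need every coordinate equal to $\min(1,\sigma)/2$ and coordinate sum $\sigma/2$, which is impossible. By Theorem 2.2 the gain becomes bounded, however small the corner that has been removed. The bound depends on $\sigma$ and $k$.

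(4) Linear rules $\gamma\bar X+\delta$ have bounded gain whenever $K$ is not centrally symmetric. For a unit vector $u$, let $m(u)$ and $r(u)$ be the midpoint and half the length of the range of $u'x$ over $K$. Put

$$\kappa=\min_z\max_u\frac{|u'z-m(u)|}{r(u)},$$

which is positive in the absence of central symmetry. Use $D=uu'$ and a distribution that puts probability one-half at each end of the range. For a suitable $u$, the risk divided by $r_D^2$ is at least

$$\frac{\gamma^2}n+(1-\gamma)^2\kappa^2\ge\frac1{n+\kappa^{-2}}.$$

So the gain is at most $\kappa^{-2}$. On a body of class $C^{1,1}$ without central symmetry, the nonlinear rule (2.7) gains a multiple of $\sqrt n$ for large $n$. The optimality of rules $\gamma\bar X+\delta$, which DYKSTRA established for each fixed loss, therefore fails there when the loss matrix is unknown.
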